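# Risk Lower Bounds for Spline Denoising with Convex Penalties of Bounded State Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ideally tuned trend filtering estimates a discrete spline with $k$ knots from $n$ equally spaced Gaussian observations at the rate $k/n$, up to a logarithm, under a minimum length condition on the pieces. We ask whether a better convex penalty of the same sequential kind could dispense with this condition. We allow every convex penalty that passes $d$ real variables, possibly latent, from each design point to the next. For splines of order $r$, with $k\ge 2r$ and $n/k$ large, penalized least squares then has worst-case risk at least $c_{r,d}\,\sigma^2(k/n)^{2d/(2d+1)}$. For piecewise constant signals this rate is attained up to one logarithm. For fixed $r$ and $k\ge2r$, a nearly parametric rate without a length condition is possible if and only if $d$ is at least of order $\log n/\log\log n$. Among convex penalties of fixed range without latent variables, trend filtering has the best possible worst-case rate, provided $k>r$ and $n/k$ is large.

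**Keywords:** convex regularization, discrete splines, minimum length condition, state space smoothing, trend filtering.

## 1. Introduction

Suppose that a regression function is observed with Gaussian errors at $n$ equally spaced points, so that
$$Y=\theta^*+\sigma Z,\qquad Z\sim N_n(0,I_n).$$
Each convex penalty $g$ gives an estimator and a risk,
$$\hat\theta_g:=\operatorname*{argmin}_{\theta\in\mathbb R^n}\Big\{\tfrac12\|Y-\theta\|^2+g(\theta)\Big\},\qquad R(\hat\theta_g,\theta^*):=\frac1n\mathbb E\|\hat\theta_g-\theta^*\|^2 .$$
Trend filtering of order $r$ [10, 14] is the case $g(\theta)=\lambda\|D^{(r)}\theta\|_1$, where $D^{(r)}$ takes $r$th differences. We study the strong sparsity setting, in which $D^{(r)}\theta^*$ has at most $k$ nonzero entries. Their positions are the *knots* of the discrete spline $\theta^*$.

Guntuboyina, Lieu, Chatterjee and Sen [9] proved that the ideally tuned constrained form of trend filtering has risk at most a constant multiple of
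$$\sigma^2\,\frac{k+1}{n}\log\frac{en}{k+1}.\tag{1}$$
They assume a *minimum length condition*: the two outer pieces, and every piece between knots of opposite sign, have length at least of order $n/(k+1)$. Ortelli and van de Geer [11] obtained related bounds for the penalized form with $r\le4$. Simulations in [9, Remark 2.5] indicate that (1) fails without the condition, and Fan and Guan [8] proved such a failure for the penalized estimator with $r=1$.

These negative results concern one particular penalty. Convexity alone is not the obstacle, since Haar soft thresholding is a convex method with risk $O(\sigma^2k\log^2n/n)$ at every signal with $k$ jumps [7]. One might therefore hope to repair trend filtering by adding weights, mixing orders, or splitting the signal into a few components with separate penalties. All such proposals fall under the following definition.

**Definition 1.1.** A proper lower semicontinuous function $g:\mathbb R^n\to\mathbb R\cup\{\infty\}$ has *state dimension at most $d$*, written $g\in\mathcal G_d$, if
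$$g(\theta)=\inf_{z_0,\dots,z_n\in\mathbb R^d}\ \sum_{t=1}^n\phi_t(z_{t-1},\theta_t,z_t)\tag{2}$$
for some convex functions $\phi_t:\mathbb R^{2d+1}\to\mathbb R\cup\{\infty\}$.

The $\phi_t$ may depend on $t$, $n$, $\sigma$ and the parameter space. They need not be symmetric, homogeneous or finite.

Trend filtering belongs to $\mathcal G_r$, with the last $r$ fitted values as its state. Its constrained form belongs to $\mathcal G_{r+1}$, the extra variable recording the variation spent so far. State dimensions add under sums and infimal convolutions [6] of finite nonnegative penalties. The definition also covers one-dimensional total generalized variation [4] and convex Kalman smoothers with quadratic measurement loss [1].

Our main result (Theorem 2.1) implies that, for $k\ge2r$ and $n/k$ large, every $g\in\mathcal G_d$ satisfies
$$\sup_{\|D^{(r)}\theta^*\|_0\le k}R(\hat\theta_g,\theta^*)\ \ge\ c_{r,d}\,\sigma^2\Big(\frac kn\Big)^{2d/(2d+1)}.\tag{3}$$
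The theorem also gives the dependence on the minimum length. It remains true if the best of $\exp(c_{r,d}k)$ given penalties is chosen with hindsight. Thus, for fixed $d$, no penalty achieves (1) unless the length condition of [9] is kept up to logarithmic factors.

For $r=1$ we construct a penalty that attains (3) up to one logarithm (Theorem 2.2). Even for signals with two jumps, the best rate available with $d$ states is therefore $n^{-2d/(2d+1)}$, up to that logarithm. For every $r$ we find the order of $d$ needed for a nearly parametric rate (Corollary 2.4). Theorem 2.5 shows that, at fixed range, any improvement on the worst-case rate of trend filtering requires latent variables.

Section 2 states the results and compares them with earlier work. Section 3 explains the arguments, and Section 4 lists what remains open. Full proofs are in the appendices.

## 2. Main Results

Throughout, $r,d,k,h$ are positive integers with $kh\le n$ and $n\ge2r$. The letters $c,C$ denote positive constants that depend only on their subscripts.

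Let $s_1<\dots<s_l$ be the indices at which $D^{(r)}\theta$ is nonzero. The sign of a knot $s$ is that of $(D^{(r)}\theta)_s$. As in [9], the pieces of $\theta$ have lengths
$$s_1+r-1,\quad s_2-s_1,\quad\dots,\quad s_l-s_{l-1},\quad n-r+1-s_l .$$
Let $\Theta_r(k,h)$ consist of the vectors with at most $k$ knots whose outer pieces, and whose pieces between knots of opposite sign, have length at least $h$. Polynomials of degree less than $r$ are included. The condition of [9] corresponds to $h\asymp n/k$, while $h=1$ imposes no condition.

The loss relative to the parametric rate will be described by
$$\rho_d:=\min\Big\{\Big(\frac nk\Big)^{1/(2d+1)},\ \Big(\frac n{kh}\Big)^{1/(2d)}\Big\}.$$
Equivalently, $\rho_d\ge1$ solves
$$\rho_d^{2d}\max(\rho_d,h)=n/k.\tag{4}$$

### 2.1. A Lower Bound for Bounded State Dimension

**Theorem 2.1.** *There are universal constants $c,C$ with the following property. Suppose $k\ge2r$ and $\rho_d\ge Cd^8$. Let $g_1,\dots,g_N\in\mathcal G_d$, where*
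$$\log N\le\frac{k}{512\,r(d+1)^2}.$$
*Then there is $\theta^*\in\Theta_r(k,h)$, with $\|\theta^*\|^2\le n\sigma^2$ and with all pieces of length at least $h$, such that*
$$\frac1n\,\mathbb E\min_{1\le\gamma\le N}\|\hat\theta_{g_\gamma}-\theta^*\|^2\ \ge\ \frac{c}{rd^8}\,\frac{\sigma^2k}{n}\,\rho_d .$$

The value $N=1$ is always allowed. Together with $h=1$ it gives (3).

**Remark 2.1 (Tuning).** The minimum is inside the expectation, so the theorem covers every data-driven choice among the $N$ penalties. For fixed $r$ and $d$, a tuning grid of size polynomial in $n$ is allowed once $k$ exceeds a suitable multiple of $\log n$.

The theorem also covers the ideal tuning of [9], which uses $\|D^{(r)}\theta^*\|_1$. The proof finds $\theta^*$ in a finite set that does not depend on the penalties, and $\|D^{(r)}\theta\|_1$ takes at most $(k+1)^{d+1}$ values on that set. Hence the penalty may depend on this quantity when $k\ge C_{r,d}$.

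### 2.2. Upper Bounds and Consequences

We begin with $r=1$ and write $D=D^{(1)}$. Put $\tau=2\sqrt{\log(en)}$, $b=\lceil\rho_d\rceil$ and $T_0=1$. For $1\le j\le d$ let
$$T_j=b^{2j-1}\max(b,h),\qquad \mu_j=\frac{2\tau}{\sqrt{T_{j-1}}},\qquad\lambda_j=8\tau\sqrt{T_j},$$
and define
$$g=\sigma\sum_{j=1}^d\Psi_j,\qquad \Psi_j(\theta)=\min_{x\in\mathbb R^n}\big\{\mu_j\|\theta-x\|_1+\lambda_j\|Dx\|_1\big\}.\tag{5}$$
If $h>b$, replace $\Psi_1(\theta)$ by $\lambda_1\|D\theta\|_1$. Each summand uses the single state variable $x_t$, so $g\in\mathcal G_d$. An individual summand has the form of the robust total variation of Bach [2]. Here $d$ of them are combined, each responsible for one range of scales.

**Theorem 2.2.** *For the penalty (5) and every $\theta^*\in\mathbb R^n$,*
$$R(\hat\theta_g,\theta^*)\le\inf_{\theta\in\Theta_1(k,h)}\frac{\|\theta-\theta^*\|^2}{n}+C\,\frac{\sigma^2k}{n}\,(d^2\rho_d+\log h)\log(en).$$

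For $r=1$ and fixed $d$, Theorem 2.1 is therefore sharp in $n$, $k$ and $h$ up to logarithms. When $h=1$ the gap is one factor $\log(en)$. For higher orders we have a cruder bound.

**Theorem 2.3.** *Let $d\ge r$ and $J=\lfloor d/r\rfloor$. There is $g\in\mathcal G_d$ such that, for every $\theta^*\in\mathbb R^n$,*
$$R(\hat\theta_g,\theta^*)\le\inf_{\theta\in\Theta_r(k,1)}\frac{\|\theta-\theta^*\|^2}{n}+C_rJ^2\sigma^2\Big(\frac kn\Big)^{J/(J+1)}\log(en).$$

**Corollary 2.4.** *Let $k\ge2r$.*

1. *Suppose some $g\in\mathcal G_d$ has risk at most $A\sigma^2k/n$ throughout $\Theta_r(k,h)$, where $A\ge1$. Then $h\ge c_{r,d}A^{-(2d+1)}n/k$.*
2. *Fix $r$ and $k$, and let $(d_n)$ be positive integers. There are penalties $g_n\in\mathcal G_{d_n}$ with risk at most $\sigma^2(\log n)^{O(1)}/n$ throughout $\Theta_r(k,1)$ if and only if*
$$\liminf_{n\to\infty}\ d_n\,\frac{\log\log n}{\log n}>0 .$$

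### 2.3. Results for Penalties without Latent Variables

Let $\mathcal L_m$ be the class of proper penalties of *range* $m$, meaning that
$$g(\theta)=\sum_{t=1}^{n-m}\phi_t(\theta_t,\dots,\theta_{t+m})$$
with $\phi_t:\mathbb R^{m+1}\to\mathbb R\cup\{\infty\}$ convex and lower semicontinuous. Then $\mathcal L_m\subseteq\mathcal G_m$, and trend filtering belongs to $\mathcal L_r$.

**Theorem 2.5.** *Let $m\ge r$, $k\ge r+1$ and $H=\max(h,m)$, and suppose $8kH\le n$. Every $g\in\mathcal L_m$ satisfies*
$$\sup_{\theta^*\in\Theta_r(k,h)}R(\hat\theta_g,\theta^*)\ \ge\ c_r\,\frac{\sigma^2k}{n}\Big(\frac{n}{kH}\Big)^{1-1/(2r)}.\tag{6}$$
*Conversely, trend filtering with a suitable $\lambda=\lambda(n,k,r,\sigma)$ has risk at most $C_r\sigma^2(k/n)^{1/(2r)}$ throughout $\Theta_r(k,1)$.*

For $h=1$ and fixed $m$ the two bounds agree up to constants. Latent variables do polynomially better at the same state dimension $d=r$. Up to a logarithm, they achieve $(k/n)^{2/3}$ for $r=1$ and $(k/n)^{1/2}$ for $r\ge2$.

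**Remark 2.2 (The remainder in [9]).** The oracle inequality of [9, Theorem 2.2] contains a term $(\delta_r(\theta)/\sqrt n)^{1/r}$. For $k$ alternating knots at spacing $h\le n/(8k)$, placed away from the boundary, one has $\delta_r^2(\theta)\asymp kh^{1-2r}$. For fixed $m$, this term multiplied by $\sigma^2$ then has the order of the right side of (6). No fixed penalty of bounded range avoids it in the worst case.

**Remark 2.3 (Comparison with earlier lower bounds).** The closest result is [8, Theorem 4.2]. For total variation denoising with deterministic $\lambda$, it gives the lower bound $c\sigma^2(\log n)^{-5}\sqrt{k/(nh)}$. The case $r=m=1$ of (6) removes the logarithms when $8kh\le n$, and it applies to every convex nearest-neighbour penalty.

Bellec [3] bounds the risk of a given seminorm penalty from below through its noise barrier and its large signal bias. Our proofs use this trade-off. The new task is to show that it cannot be balanced by any penalty of the form (2). Lower bounds over whole classes of penalties are known in high-dimensional linear regression [5, 15], where the design matrix causes the difficulty. Here the design is the identity.

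## 3. Proof Ideas

Suppose $\hat\theta_g$ estimates several splines well. Each of them is then close to a vector whose latent path in (2) is cheap, and mixtures of these paths are cheap by convexity. If two mixtures have the same state at position $t$, their futures can be exchanged without changing their total cost. This resembles the crossing-sequence arguments of complexity theory, with linear dependence in place of the pigeonhole principle.

We use plateaus of $d+1$ widths, with ratio $b^2$ between consecutive widths. Every position lies under one plateau of each width, and the $d+1$ corresponding states in $\mathbb R^d$ are linearly dependent. At each position, therefore, the penalty confuses some width with the others. Many exchanges of this kind produce oscillations at the geometric mean of two consecutive widths, with signs that we may choose freely.

Choosing those signs to agree with the noise gives vectors that are cheap for $g$ but strongly correlated with $Z$. The subgradient inequality turns this into a squared error of order $b$ per plateau. Fitting all $d+1$ widths between $\max(b,h)$ and $n/k$ leads to (4).

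The upper bounds reverse this picture. We split the noise into bands of scales and absorb each band into the subdifferential of one summand of the penalty.

## 4. Discussion

### 4.1. What remains open

For $r=1$ we have not determined the exact logarithmic factor. For $r\ge2$, $d\ge r$ and $h=1$, the best exponent of $n/k$ in the loss factor lies between $1/(2d+1)$ and $1/(\lfloor d/r\rfloor+1)$. We do not know its value.

### 4.2. Scope of the lower bounds

The bounds concern the structure of the penalty and do not assert computational hardness. Haar thresholding runs in linear time and escapes them by using about $\log_2n$ states. Nonconvex penalties, and weights estimated freely from the data, are not covered. The proof of Theorem 2.5 uses arbitrarily large signals, whereas Theorem 2.1 needs only $\|\theta^*\|^2\le n\sigma^2$.

## Appendix A. Preliminaries

The classes $\mathcal G_d$, $\mathcal L_m$ and $\Theta_r(k,h)$ are invariant under rescaling, so we take $\sigma=1$.

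The map $Y\mapsto\hat\theta_g(Y)$ is 1-Lipschitz, and
$$g(x)\ge g(\hat\theta_g)+\langle Y-\hat\theta_g,\,x-\hat\theta_g\rangle\qquad\text{for all }x\in\mathbb R^n.\tag{7}$$
Together with an affine minorant of $g$, this shows that $|g(\hat\theta_g)|$ grows at most quadratically in $Y$. In particular it is integrable.

We use two standard consequences of Gaussian concentration. If $F_1,\dots,F_N$ are 1-Lipschitz functions of $Z$, then
$$\operatorname{Var}F_\gamma\le1,\qquad \mathbb E\min_\gamma F_\gamma\ge\min_\gamma\mathbb EF_\gamma-\sqrt{2\log N}.\tag{8}$$

The next lemma is a form of the subdifferential bound of Oymak and Hassibi [12].

**Lemma A.1.** *If $\operatorname{dist}(Z,\partial g(\theta))\le A$ with probability at least $1/2$, then*
$$\mathbb E\|\hat\theta_g-\theta^*\|^2\le\|\theta-\theta^*\|^2+(A+1)^2+1.$$

*Proof.* For $v\in\partial g(\theta)$, monotonicity of $\partial g$ gives $\langle Y-\hat\theta_g-v,\hat\theta_g-\theta\rangle\ge0$. Rearranging,
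$$\|\hat\theta_g-\theta^*\|^2-\|\theta-\theta^*\|^2\le2\langle Z-v,\hat\theta_g-\theta\rangle-\|\hat\theta_g-\theta\|^2\le\|Z-v\|^2 .$$
The distance from $Z$ to $\partial g(\theta)$ has variance at most one and a median at most $A$. Its mean is therefore at most $A+1$. ∎

## Appendix B. Proofs of the Main Results

### B.1. Proof of Theorem 2.1

The exchange of latent paths is contained in the following lemma, which is proved in Appendix C. We write $\mathsf E$ for expectation over the signal and $\mathbb E$ for expectation over the noise.

**Lemma B.1.** *Let $g\in\mathcal G_d$ and let $\vartheta$ be a random vector on a finite probability space. Suppose every value $\theta$ of $\vartheta$ satisfies $\|\theta\|^2\le n$ and $\mathbb E\|\hat\theta_g(\theta+Z)-\theta\|^2\le B$. Then there are random vectors $z_0,\dots,z_n\in\mathbb R^d$ on that space with the following property.*

*Call a sequence $a=(a_1,\dots,a_n)$ of random variables on that space admissible if*
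$$|a_t|\le1,\qquad \mathsf Ea_t=0\quad(1\le t\le n),\qquad \mathsf E[(a_{t+1}-a_t)z_t]=0\quad(1\le t<n).\tag{9}$$
*Define $\eta(a)\in\mathbb R^n$ by $\eta(a)_t=\mathsf E[a_t\vartheta_t]$. Then*
$$\mathbb E\sup_{a\text{ admissible}}\langle Z,\eta(a)\rangle\le7\sqrt{nB}+1 .$$

*Proof of Theorem 2.1.* Put
$$q=d+1,\qquad K=\Big\lfloor\frac k{2r}\Big\rfloor\ge\frac k{4r},\qquad b=\Big\lfloor\frac{\rho_d}4\Big\rfloor,$$
$$L_j=8r\,b^{2(j-1)}\max(b,h)\quad(1\le j\le q),\qquad L=L_q .$$
For $C$ large enough, $b\ge8q^2$ and $b\ge\rho_d/8$. By (4), $L\le rn/(2k)$, so $(2K+1)L\le n$.

**Step I: a prior.** Call the $K$ integer intervals $(L,2L],(3L,4L],\dots,((2K-1)L,2KL]$ *cells*. For each $j$, divide every cell into *level-$j$ blocks* of length $L_j$. These partitions are nested. Let $I_j(i)$ be the level-$j$ block containing $i$, and put $I_0(i)=\varnothing$.

For a block $I$, take the indicator of its first $|I|-(r-1)h$ points and convolve it $r-1$ times with the uniform distribution on $\{0,\dots,h-1\}$. Call the result $\Pi_I$. Then $0\le\Pi_I\le\mathbf 1_I$, and $\Pi_I=1$ on $I$ apart from its first and last $rh$ points. The first difference of the uniform distribution is supported on $\{0,h\}$. Hence $\Pi_I$ has $2r$ knots, at mutual distance at least $h$.

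Call a position in a cell *interior* if it is not among the first or last $rh$ points of its level-1 block. At least three quarters of the positions in each cell are interior. At such a position $t$ we have $\Pi_I(t)=\mathbf 1\{t\in I\}$ for every block $I$.

Independently for each cell $Q$, draw an outcome $\omega_Q$. It equals $\varnothing$ with probability $p_\varnothing=1/2$, and it equals the block $I\subseteq Q$ with probability $p_I=|I|/(2qL)$. Each level thus has total probability $1/(2q)$. Set
$$\vartheta=\sum_{Q:\ \omega_Q\ne\varnothing}A_{\omega_Q}\Pi_{\omega_Q},\qquad A_I=\sqrt{\frac n{K|I|}} .$$
Every value of $\vartheta$ has at most $2rK\le k$ knots, all pieces of length at least $h$, and squared norm at most $n$. Also, $\|D^{(r)}\vartheta\|_1$ depends only on the number of plateaus at each level, as used in Remark 2.1.

**Step II: reduction to one penalty.** Let
$$B=\max_\theta\min_\gamma\ \mathbb E\|\hat\theta_{g_\gamma}(\theta+Z)-\theta\|^2,$$
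where $\theta$ ranges over the values of $\vartheta$. Some index $\gamma$ attains the inner minimum on an event of prior probability at least $1/N$. Let $\mathsf P$ and $\mathsf E$ refer to the prior conditioned on this event. Apply Lemma B.1 to $\mathsf P$ and $g_\gamma$, obtaining $z_0,\dots,z_n$.

The Kullback–Leibler divergence of $\mathsf P$ from the prior is at most $\log N$. Since the prior is a product measure, the divergences of the cell marginals sum to at most $\log N$. Let $\epsilon_Q$ be the total variation distance between the two laws of $\omega_Q$. Pinsker's inequality and the Cauchy–Schwarz inequality give
$$\frac1K\sum_Q\epsilon_Q\le\sqrt{\frac{\log N}{2K}}\le\frac1{16q}.$$

Call an outcome $\omega$ of cell $Q$ *rare* if $\mathsf P(\omega_Q=\omega)<p_\omega/2$. The rare outcomes of $Q$ have total prior probability at most $2\epsilon_Q$. Call $i\in Q$ *good* if it is interior and none of $\varnothing,I_1(i),\dots,I_q(i)$ is rare in $Q$.

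A rare outcome $\omega$ excludes at most a fraction $2qp_\omega$ of its cell. Rare outcomes therefore exclude at most a quarter of the $KL$ positions, and at least $KL/2$ positions are good.

**Step III: a linear dependence at each good position.** If neither $I\subseteq Q$ nor $\varnothing$ is rare in $Q$, define
$$\psi_I=\frac1{A_I}\left(\frac{\mathbf 1\{\omega_Q=I\}}{\mathsf P(\omega_Q=I)}-\frac{\mathbf 1\{\omega_Q=\varnothing\}}{\mathsf P(\omega_Q=\varnothing)}\right).$$
Put $\psi_\varnothing=0$. Then $\mathsf E\psi_I=0$, and $\mathsf E[\psi_I\vartheta_t]=\Pi_I(t)$ for $t\in Q$. For such blocks in a single cell,
$$|y_I|\le\frac{A_Ip_I}2=\frac{\sqrt{n|I|/K}}{4qL}\ \text{ for all }I\quad\Longrightarrow\quad\Big|\sum_Iy_I\psi_I\Big|\le1.\tag{10}$$
On the event $\omega_Q=I$ this follows from $\mathsf P(\omega_Q=I)\ge p_I/2$. On the event $\omega_Q=\varnothing$ it follows from $\sum_Ip_I/2\le1/4\le\mathsf P(\omega_Q=\varnothing)$.

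Fix a good position $i$. The $d+1$ vectors
$$\mathsf E\big[(\psi_{I_l(i)}-\psi_{I_{l-1}(i)})z_i\big]\in\mathbb R^d,\qquad1\le l\le q,$$
are linearly dependent. Divide a dependence by a coefficient of largest modulus. This gives $\zeta_1,\dots,\zeta_q\in[-1,1]$ and a level $j(i)$ with $\zeta_{j(i)}=1$, such that
$$\chi_i:=\sum_{l=1}^q\zeta_l\,(\psi_{I_l(i)}-\psi_{I_{l-1}(i)})$$
satisfies $\mathsf E[\chi_iz_i]=0$.

The coefficient of $\psi_I$ in $\chi_i$ has modulus at most $2\cdot\mathbf 1\{i\in I\}$. Moreover,
$$\mathsf E[\chi_i\vartheta_t]=1\qquad\text{for every interior }t\in I_{j(i)}(i)\setminus I_{j(i)-1}(i).\tag{11}$$

**Step IV: local reweightings.** Choose a level $j$ such that $j(i)=j$ for at least $KL/(2q)$ good positions. Put $\nu=1$ if $j=1$, and $\nu=\sqrt{L_jL_{j-1}}=bL_{j-1}$ otherwise. In both cases $\nu\le L_j/b$.

Within each level-$j$ block, list these positions in increasing order. Cut the list into *runs* of $2q\nu$ successive entries and discard the remainder. The number of discarded positions is at most
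$$2q\nu\,\frac{KL}{L_j}\le\frac{2qKL}b\le\frac{KL}{4q}.$$
So there are at least $KL/(8q^2\nu)$ runs.

Fix a run, with last point $t^*$. Split it into successive groups $S_1,S_1',\dots,S_q,S_q'$ of $\nu$ points each. For $\beta\in\mathbb R^q$ define
$$\alpha_t=\frac{\mathbf 1\{t\le t^*\}}{\nu}\sum_{u=1}^q\beta_u\sum_{i\in S_u,\ i<t}\chi_i .$$
Then $\mathsf E\alpha_t=0$. For $t\ne t^*$ the increment $\alpha_{t+1}-\alpha_t$ is zero or a multiple of $\chi_t$, so the last condition in (9) holds there.

At $t=t^*$ that condition reads $\mathsf E[\alpha_{t^*}z_{t^*}]=0$. This is a system of $d$ homogeneous linear equations in the $d+1$ unknowns $\beta_u$. Choose a nonzero solution, scaled so that
$$\max_u|\beta_1+\dots+\beta_u|=1 .$$
In particular $|\beta_u|\le2$.

We next bound the size of $\alpha$. The coefficient of $\psi_I$ in $\alpha_t$ has modulus at most
$$4\min\Big(q,\frac{|I|}\nu\Big)\le4q\sqrt{\frac{|I|}{L_j}}.$$
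The inequality is immediate if $|I|\ge L_j$. If $|I|\le L_{j-1}$, it follows from $\nu=\sqrt{L_jL_{j-1}}$. By (10), $\kappa\alpha$ is admissible for
$$\kappa=\frac{\sqrt{nL_j/K}}{16q^2L}.$$

To bound $\eta(\alpha)$ from below, let $u$ attain the maximum in the scaling of $\beta$. Consider $t\in S_u'$ outside $I_{j-1}(\max S_u)$. There are at least $\nu/2$ such points, since none is excluded if $j=1$ and at most $L_{j-1}=\nu/b$ are excluded otherwise.

Each such $t$ lies in $I_j(i)\setminus I_{j-1}(i)$ for every $i\in S_1\cup\dots\cup S_u$. By (11), $\eta(\alpha)_t=\beta_1+\dots+\beta_u=\pm1$. Hence
$$\|\eta(\alpha)\|^2\ge\nu/2,\qquad \mathbb E|\langle Z,\eta(\alpha)\rangle|\ge\sqrt{\nu/\pi}.$$

**Step V: conclusion.** The sequences $\alpha$ from different runs are supported on disjoint sets of positions. Every signed sum of the sequences $\kappa\alpha$ is therefore admissible. Choosing the signs according to $Z$ and applying Lemma B.1,
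$$7\sqrt{nB}+1\ \ge\ \kappa\,\frac{KL}{8q^2\nu}\sqrt{\frac\nu\pi}=\frac{\sqrt{nKL_j/\nu}}{128\sqrt\pi\,q^4}\ \ge\ \frac{\sqrt{nKb}}{128\sqrt\pi\,q^4}.$$
For $C$ large enough, this gives both $B\ge cKb/q^8$ and $B\ge16K$.

Let $\theta^*$ attain the maximum defining $B$, and put $F_\gamma=\|\hat\theta_{g_\gamma}(\theta^*+Z)-\theta^*\|$. Then $\mathbb EF_\gamma^2\ge B$ for every $\gamma$. By (8),
$$\mathbb E\min_\gamma F_\gamma\ge\sqrt B-1-\sqrt{2\log N}\ge\sqrt B-2\sqrt K\ge\tfrac12\sqrt B .$$
Thus $\mathbb E\min_\gamma F_\gamma^2\ge B/4\ge c\,k\rho_d/(rd^8)$. ∎

### B.2. Proof of Theorem 2.2

For $0\le j\le d$, partition $\{1,\dots,n\}$ by cutting after each positive multiple of $T_j$ that is at most $n-T_j$. These partitions are nested. Their blocks have length at least $\min(T_j,n)$ and less than $2T_j$. Let $P_j$ average over the blocks of the $j$th partition, so that
$$Z=P_dZ+\sum_{j=1}^dZ^{j},\qquad Z^{j}:=(P_{j-1}-P_j)Z.$$

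By a union bound, with probability at least $1-e^{-2}$ we have $|\sum_{t\in I}Z_t|\le\tau\sqrt{|I|}$ for all intervals $I$. We work on this event. Since (4) gives $T_d\ge n/(kb)$,
$$\|P_dZ\|^2\le\tau^2\max(1,n/T_d)\le\tau^2kb.\tag{12}$$

Fix $\theta\in\Theta_1(k,h)$ with knot set $S$. Fix $j$, and drop the subscript from $\mu_j$ and $\lambda_j$. For $u=(u_0,\dots,u_n)$ with $u_0=u_n=0$, write $(D^\top u)_t=u_{t-1}-u_t$. By linear programming duality, $\partial\Psi_j(\theta)$ consists of the vectors $D^\top u$ for which $u$ maximizes $\sum_{s\in S}u_s(D\theta)_s$ subject to
$$u_0=u_n=0,\qquad|u_t|\le\lambda,\qquad|u_t-u_{t-1}|\le\mu.\tag{13}$$
The last constraint is absent when $j=1$ and $h>b$.

Write $Z^j=D^\top U$ with $U_0=0$. If $T_{j-1}>n$, then $Z^j=0$. Otherwise the blocks of both partitions have length at least $T_{j-1}$, so $\|Z^j\|_\infty\le\mu$.

In any of the partitions, an interval splits into consecutive whole blocks and at most two partial blocks. This gives $|\sum_{t\in I}(P_lZ)_t|\le\tau\sqrt{3|I|}$ for each $l$. Also, $U$ vanishes at $0$, at $n$ and at the cuts of the $j$th partition. Therefore
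$$|U_t-U_s|\le4\tau\sqrt{|t-s|},\qquad|U_t|\le4\tau\sqrt{T_j}=\lambda/2.\tag{14}$$
In particular $U$ satisfies (13). If $S$ is empty, then $Z^j\in\partial\Psi_j(\theta)$. Otherwise we modify $U$ near $S$.

**Case 1: $j\ge2$ or $h\le b$.** Here $T_j/T_{j-1}=b^2$, so $\lambda\mu=16\tau^2b$. Let $u^*$ be any maximizer, and put
$$\underline u_t=\max_{s\in S}(u_s^*-\mu|t-s|),\qquad\overline u_t=\min_{s\in S}(u_s^*+\mu|t-s|),\qquad u=\min(\max(U,\underline u),\overline u).$$
We have $\underline u\le u^*\le\overline u$, with equality on $S$. Hence $u$ is $\mu$-Lipschitz, lies pointwise between $U$ and $u^*$, and equals $u^*$ on $S$. It is therefore a maximizer.

Furthermore, $u_t=U_t$ whenever $t$ is at distance at least $2\lambda/\mu$ from $S$. It follows that
$$\|D^\top u-Z^j\|^2\le4\mu^2k\Big(\frac{4\lambda}\mu+2\Big)\le C\tau^2kb .$$

**Case 2: $j=1$ and $h>b$.** Here $\lambda^2=64\tau^2bh$. We use corrections with a square-root profile, as in the interpolating vectors of [11]. For a knot $s$ with sign $\varepsilon_s$, let
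$$f_s(t)=\Big(\lambda-\varepsilon_sU_s-4\tau\sqrt{|t-s|}-\frac{3\lambda|t-s|}h\Big)_+ .$$
By (14), $f_s$ vanishes for $|t-s|\ge h/2$, and $\varepsilon_sU_t+f_s(t)\le\lambda$ with equality at $t=s$. Set
$$u=U+\max_{s:\,\varepsilon_s=1}f_s-\max_{s:\,\varepsilon_s=-1}f_s,$$
where an empty maximum is zero.

By the length condition, the two maxima have disjoint supports and vanish at $0$ and $n$. So $|u_t|\le\lambda$ for all $t$ and $u_s=\varepsilon_s\lambda$ on $S$, which makes $u$ a maximizer. A squared increment of a maximum is at most the sum of the squared increments of its terms. Consequently
$$\|D^\top u-Z^1\|^2\le Ck\sum_{x=1}^h\Big(\frac{\tau^2}x+\frac{\lambda^2}{h^2}\Big)\le C\tau^2k(b+\log h).$$

Adding the $d$ subgradients and using (12),
$$\operatorname{dist}(Z,\partial g(\theta))\le C\tau\sqrt k\,\big(d\sqrt b+\sqrt{\log h}\big).$$
Lemma A.1 and $b\le2\rho_d$ finish the proof. ∎

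### B.3. Proof of Theorem 2.3

Put $b=\lceil(n/k)^{1/(J+1)}\rceil$ and $T_j=b^j$, and form partitions as in Section B.2. Let $W_j$ be the space of vectors that are polynomials of degree less than $r$ on each block of the $j$th partition. Now let $P_j$ be the orthogonal projection onto $W_j$, and put $Z^j=(P_{j-1}-P_j)Z$.

There is a constant $M_r$ such that $\max_Ip^2\le M_r|I|^{-1}\sum_Ip^2$ for every integer interval $I$ and every polynomial $p$ of degree less than $r$. For long intervals this follows from equivalence of norms and convergence of Riemann sums, and for short intervals it is trivial. Hence each coordinate of $Z^j$ has variance at most $M_r/T_{j-1}$. Define
$$g=\sum_{j=1}^J\Psi_j,\qquad\Psi_j(\theta)=\mu_j\min_{x\in W_j}\|\theta-x\|_1,\qquad\mu_j=\tau\sqrt{M_r/T_{j-1}}.$$
For each $j$, the state stores the $r$ coefficients of the current polynomial, and they may change only between blocks. Thus $g\in\mathcal G_{rJ}\subseteq\mathcal G_d$.

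At most $n$ of the projections $P_{j-1}-P_j$ are nonzero, and $\dim W_J\le rkb$. By a union bound and Markov's inequality, with probability at least $1/2$,
$$\|Z^j\|_\infty\le\mu_j\ \text{ for all }j,\qquad\|P_JZ\|^2\le4rkb .$$

The function $\Psi_j$ is a sum over blocks. On each block it is the support function of the set of vectors that are orthogonal to polynomials and have supremum norm at most $\mu_j$. If $\theta$ is a polynomial on that block, this whole set is the subdifferential, and it contains the restriction of $Z^j$.

For $\theta\in\Theta_r(k,1)$ there are at most $k$ other blocks. On these we take any subgradient. This gives
$$\operatorname{dist}^2(Z^j,\partial\Psi_j(\theta))\le k\cdot2T_j\cdot4\mu_j^2=8M_r\tau^2kb .$$
Summing the distances over $j$, adding $\|P_JZ\|$ and applying Lemma A.1 proves the theorem. ∎

### B.4. Proof of Corollary 2.4

For the first part, either $\rho_d<Cd^8$ or Theorem 2.1 applies with $N=1$. In both cases $\rho_d\le C_{r,d}A$. By (4), $n/(kh)\le\rho_d^{2d+1}$, which gives the claim.

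For the second part, suppose $d_n=o(\log n/\log\log n)$ along a subsequence. Then $\rho_{d_n}=(n/k)^{1/(2d_n+1)}$ eventually exceeds every fixed power of $\log n$, while $d_n^8\le\log^8n$. Theorem 2.1 rules out the stated rate.

Conversely, suppose $d_n\ge d:=\lceil\epsilon\log n/\log\log n\rceil$ for some $\epsilon>0$ and all large $n$. Apply Theorem 2.3 with this $d$. Then $J=O(\log n)$ and $(n/k)^{1/(J+1)}\le n^{r/d}\le(\log n)^{r/\epsilon}$. ∎

### B.5. Proof of Theorem 2.5

Write $\Theta=\Theta_r(k,h)$ and $B=n\sup_\Theta R(\hat\theta_g,\cdot)$. We may assume $B<\infty$. Since $\Theta$ contains all constant vectors, the minimax bound for one normal mean gives $B\ge1$.

**Step I: large signals.** Let $g_\infty$ be the recession function of $g$. It equals the support function of the domain of the conjugate $g^*$. It also equals the sum of the recession functions $\phi_{t,\infty}$ [13, Theorems 13.3 and 9.3]. For $\theta\in\Theta$ put
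$$F_\theta=\{v\in\overline{\operatorname{dom}g^*}:\langle v,\theta\rangle=g_\infty(\theta)\}.$$
We claim that
$$\mathbb E\operatorname{dist}^2(Z,F_\theta)\le B,\qquad g_\infty(\theta)\le\sqrt B\,\|\theta\|.\tag{15}$$

For integers $M\ge1$ let $x_M=\hat\theta_g(M\theta+Z)$ and $e_M=x_M-M\theta$. Fatou's lemma gives $\mathbb E\liminf_M\|e_M\|^2\le B$. For almost every $Z$, choose a subsequence that attains the lower limit and along which $v_M=Z-e_M\in\partial g(x_M)$ converges to some $v\in\overline{\operatorname{dom}g^*}$.

For $w\in\operatorname{dom}g^*$ and $x_0\in\operatorname{dom}g$,
$$\langle w,x_M\rangle-g^*(w)\le g(x_M)\le g(x_0)+\langle v_M,x_M-x_0\rangle.$$
Dividing by $M$ and passing to the limit gives $\langle w,\theta\rangle\le\langle v,\theta\rangle$. So $v\in F_\theta$, which proves the first part of (15). The second part follows by taking expectations in $g_\infty(\theta)\le\langle Z,\theta\rangle+\operatorname{dist}(Z,F_\theta)\|\theta\|$.

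**Step II: a cost for each knot.** By (15) and sublinearity, $g_\infty$ and all the $\phi_{t,\infty}$ are finite on the linear span of $\Theta$. Let $\mathcal P$ be the space of polynomials of degree less than $r$. Choose $p\in\mathcal P$ at which the convex function $g_\infty|_{\mathcal P}$ is differentiable. On the span of $\Theta$, use directional derivatives to define
$$f(x)=g_\infty'(p;x)+g_\infty'(p;-x).$$
Then $f=\sum_tf_t$, where $f_t$ is a seminorm depending only on $x_t,\dots,x_{t+m}$. Since $f$ vanishes on $\mathcal P$, so does each $f_t$. Moreover,
$$f(x)\le2\sqrt B\,\|x\|\quad(x\in\Theta),\qquad f(x)\ge|\langle v-v',x\rangle|\quad(v,v'\in F_p).\tag{16}$$

For $n/8\le s\le7n/8-H$, choose $y^s$ such that $D^{(r)}y^s$ is the $s$th coordinate vector. Then $y^s\in\Theta$, and we put $w_s=f(y^s)$. The vector $y^s$ is a polynomial on $\{t,\dots,t+m\}$ unless $t\le s\le t+m-r$. Hence, for any $x$ whose knots lie in the stated range,
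$$f(x)\le\sum_s|(D^{(r)}x)_s|\,w_s,\tag{17}$$
with equality if the knots are at least $m$ apart.

**Step III: narrow and wide splines.** Let $x^{s,T}$ be the $r$-fold convolution power of $\mathbf 1_{\{0,\dots,T-1\}}$, translated to start at $s+r$. Its $r$th differences equal $(-1)^l\binom rl$ at $s+lT$ for $0\le l\le r$, and vanish elsewhere. Its entries lie in $[0,T^{r-1}]$ and sum to $T^r$, and at most $rT$ of them are nonzero. Thus
$$T^{2r-1}/r\le\|x^{s,T}\|^2\le T^{2r-1}.$$

Put $K=\lfloor k/(r+1)\rfloor$ and $\Sigma=\sum_{n/4\le s\le3n/4}w_s$. For $n/8\le s\le3n/4$, the vector $\sum_{i=0}^{K-1}x^{s+i(r+1)H,H}$ belongs to $\Theta$. By (16) and the equality case of (17),
$$\sum_{l=0}^{K(r+1)-1}w_{s+lH}\le2\sqrt{BK}\,H^{r-1/2}.$$
Summing over these $s$ counts every term of $\Sigma$ exactly $K(r+1)$ times. Therefore
$$\Sigma\le n\sqrt{B/K}\,H^{r-1/2}.\tag{18}$$

Now let $v,v'$ be the projections of $Z,-Z$ onto $F_p$. By (15), $v-v'=2Z-\xi$ with $\mathbb E\|\xi\|\le2\sqrt B$. For $1\le T\le n/(4r)$, (16) and (17) give
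$$2^r\Sigma\ \ge\sum_{n/4\le s\le n/2}\mathbb E|\langle2Z-\xi,x^{s,T}\rangle|\ \ge\ c_rnT^{r-1/2}-2\sqrt{nB}\,T^r .$$
The last term uses the Cauchy–Schwarz inequality and Young's inequality $\sum_s\langle\xi,x^{s,T}\rangle^2\le T^{2r}\|\xi\|^2$.

Take $T=\lfloor c_r'n/B\rfloor$, with $c_r'\le1/(4r)$ so small that the second term is at most half of the first. If $T=0$, then $B>c_r'n$ and (6) holds. Otherwise, comparison with (18) gives
$$(n/B)^{2r-1}\le C_r(B/K)H^{2r-1},$$
which rearranges to (6).

**Step IV: the upper bound.** Let $W=\sup\{\langle Z,x\rangle:\|x\|\le1,\ \|D^{(r)}x\|_1\le\sqrt k\}$. Lemma B.1 of [9], with $t=1$ and $V=\sqrt k\,n^{r-1}$, states that
$$\mathbb EW\le C_r\big(\sqrt k\,n^{r-1/2}\big)^{1/(2r)}+C_r\sqrt{\log(en)}.$$
The right side is at most $A:=C_r'(k^{1/(2r)}n^{1-1/(2r)})^{1/2}$. Take $g=\lambda\|D^{(r)}\cdot\|_1$ with $\lambda=2A/\sqrt k$.

With probability at least $1/2$ we have $W\le2A$. On this event every $x$ with $\|x\|\le1$ satisfies
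$$\langle Z,x\rangle\le2A\max\big(1,\|D^{(r)}x\|_1/\sqrt k\big)\le2A+g(x).$$
By duality, $\|Z-(D^{(r)})^\top u\|\le2A$ for some $u$ with $\|u\|_\infty\le\lambda$.

Given $\theta^*\in\Theta_r(k,1)$, reset $u_s$ to $\lambda\operatorname{sgn}(D^{(r)}\theta^*)_s$ at each knot. This moves $(D^{(r)})^\top u$ into $\partial g(\theta^*)$, by a distance of at most $2^{r+1}\lambda\sqrt k=2^{r+2}A$. Lemma A.1 completes the proof. ∎

## Appendix C. Proof of the Key Technical Result

*Proof of Lemma B.1.* Coordinatewise Cauchy–Schwarz gives $\|\eta(a)\|^2\le\mathsf E\|\vartheta\|^2\le n$. This settles the case $B>n$, so assume $B\le n$.

For each value of $\vartheta$, define
$$\bar\vartheta=\mathbb E\,\hat\theta_g(\vartheta+Z),\qquad G(\vartheta)=\mathbb E\,g\big(\hat\theta_g(\vartheta+Z)\big).$$
Jensen's inequality gives $\|\bar\vartheta-\vartheta\|\le\sqrt B$ and $g(\bar\vartheta)\le G(\vartheta)$. By (2) we can choose $z_0,\dots,z_n$, as functions of $\vartheta$, such that
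$$\sum_t\phi_t(z_{t-1},\bar\vartheta_t,z_t)\le G(\vartheta)+1 .$$

Let $a$ be admissible. For each $t$, both $1+a_t$ and $1-a_t$ are probability densities. Put
$$x_t^\pm=\mathsf E[(1\pm a_t)\bar\vartheta_t],\qquad z_t^\pm=\mathsf E[(1\pm a_t)z_t],\qquad z_0^\pm=\mathsf E[(1\pm a_1)z_0].$$
The last condition in (9) says that $z_{t-1}^\pm=\mathsf E[(1\pm a_t)z_{t-1}]$ as well. All three arguments of $\phi_t$ are thus averaged with the same density, and
$$\phi_t(z_{t-1}^\pm,x_t^\pm,z_t^\pm)\le\mathsf E\big[(1\pm a_t)\,\phi_t(z_{t-1},\bar\vartheta_t,z_t)\big].$$
When we sum over $t$ and over both signs, the terms involving $a_t$ cancel. Hence
$$g(x^+)+g(x^-)\le2\,\mathsf EG(\vartheta)+2.\tag{19}$$
Coordinatewise Cauchy–Schwarz also gives
$$\|x^\pm\|\le2\big(\mathsf E\|\bar\vartheta\|^2\big)^{1/2}\le4\sqrt n,\qquad\big\|\tfrac12(x^+-x^-)-\eta(a)\big\|\le\sqrt B.\tag{20}$$

The admissible sequences form a compact polytope. We may therefore take $a=a(Z)$ to be a measurable maximizer of $\langle Z,\eta(a)\rangle$. The bounds (19) and (20) then hold for every $Z$.

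Fix a value $\theta$ of $\vartheta$, and put $e^\pm=\hat\theta_g(\theta\pm Z)-\theta$. By (7) and $\|x^\pm-\theta\|\le5\sqrt n$,
$$
\begin{aligned}
g(x^\pm)&\ge g(\theta+e^\pm)+\langle\pm Z-e^\pm,\ x^\pm-\theta-e^\pm\rangle\\
&\ge g(\theta+e^\pm)\pm\langle Z,x^\pm-\theta\rangle-\|e^\pm\|\big(\|Z\|+5\sqrt n\big).
\end{aligned}
$$
Add the two inequalities, use (19), and take expectations over $Z$. Since $-Z$ has the same law as $Z$,
$$2\,\mathsf EG(\vartheta)+2\ \ge\ 2G(\theta)+\mathbb E\langle Z,x^+-x^-\rangle-12\sqrt{nB}.$$
Averaging $\theta$ over the law of $\vartheta$ cancels the terms involving $G$, and leaves
$$\tfrac12\,\mathbb E\langle Z,x^+-x^-\rangle\le6\sqrt{nB}+1 .$$
By (20), replacing $\tfrac12(x^+-x^-)$ with $\eta(a)$ adds at most $\sqrt{nB}$. ∎
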